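# A renewal proof of the Luria-Delbrück limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large cell culture where mutations are rare, the final number of mutants approximately follows the Luria-Delbrück distribution. For general generation times of normal cells, Hamon and Ycart derived this from a law of large numbers, a coupling, and two limit theorems on split times. A shorter proof is given that needs none of these. Conditioning on the first division yields a renewal equation with a quadratic remainder of constant sign. Dropping the remainder gives an upper bound, and that bound in turn shows that the remainder is negligible. The key renewal theorem then gives the limit. No moment or density assumption is made. Lattice generation times are shown to be the only exception, and the limit is computed for them too.

## 1. Introduction

The counts of resistant bacteria observed by Luria and Delbrück (1943) varied enormously between parallel cultures. They explained this by mutations that occur at random during growth, an early mutation leaving a very large clone. The first stochastic descriptions of mutant clones are due to Lea and Coulson (1949) and to Bartlett (see the discussion of Armitage (1952)). We consider the model called G/M/0 after Kendall (1952):

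- the culture starts from $n$ normal cells, born at time $0$;
- a normal cell lives for a random time with distribution function $G$, then splits in two;
- one of its daughters is normal, and the other is mutant with probability $p$ and normal otherwise;
- a mutant cell lives for an exponential time with parameter $\mu$, then splits into two mutants;
- lifetimes and mutation events are all independent.

Hamon and Ycart (2012) obtained the limit distribution of the number of mutants in this model. Starting from the asymptotics of the mean population size (Harris, 1963, Theorem 17.1, p. 142), they deduce a law of large numbers for the number of divisions, and transfer it to the mutating culture by a coupling. They then use two theorems of Kuczek (1982), one for the distribution of the ages of mutant clones and one for their asymptotic independence. The same scheme is followed in the extensions by Ycart (2013, 2014).

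Among related works, Angerer (2006) and Montgomery-Smith and Oveys (2021) allow general lifetimes, but take the Poisson structure of mutations as an assumption. Cheek and Antal (2018) prove limit theorems for Markovian birth and death dynamics. The closest in method to this note is Mazoyer (2017), who derives a convergence theorem analytically from the Bellman-Harris integral equation, for lifetimes that depend on the birth date. As far as we know, that proof requires normal cells to divide at a rate determined by calendar time rather than by age.

Our purpose is to prove the theorem of Hamon and Ycart from renewal theory alone. Let $\nu>0$ be the Malthusian parameter and $C$ the Harris constant:

$$
2\int_0^{\infty}e^{-\nu s}\,dG(s)=1,\qquad
C=\left(4\nu\int_0^{\infty}s\,e^{-\nu s}\,dG(s)\right)^{-1}. \tag{1.1}
$$

The root $\nu$ exists exactly when $G(0)<1/2$, which is assumed throughout. The distribution $G$ is called *lattice* if it is carried by the multiples of some $d>0$. The largest such $d$ is its *span*.

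**Theorem 1.1** (Hamon and Ycart, 2012). *Let $G$ be non-lattice and $\alpha>0$. Suppose that, as $n\to\infty$,*

$$
p_n\to0,\qquad t_n\to\infty,\qquad p_n\,nCe^{\nu t_n}\to\alpha .
$$

*Let $Z_n$ be the number of mutants at time $t_n$ in the G/M/0 model with $n$ initial cells and mutation probability $p_n$. Then $Z_n$ converges in distribution to the Luria-Delbrück distribution $\mathrm{LD}(\alpha,\rho)$ with $\rho=\nu/\mu$, whose probability generating function is*

$$
g_{\alpha,\rho}(z)=\exp\big(\alpha(h_\rho(z)-1)\big),\qquad
h_\rho(z)=\rho z\int_0^1\frac{v^\rho}{1-z+zv}\,dv . \tag{1.2}
$$

Two slips in the printed statement have been corrected, both in accordance with the theorem of Harris on which it rests. First, the factor $\nu$ in $C$ is missing there; it is present in Ycart (2014, formula (2.2)). Second, the non-lattice condition is left implicit. Section 3 shows that the statement is false if either correction is omitted, so no generality is lost.

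The idea of the proof can be put in three points.

1. The $n$ initial cells found independent families. It is therefore enough to know the generating function of one family up to $o(1/n)$.
2. That generating function solves a linear renewal equation, apart from a quadratic term whose total effect is $O(p_n^2e^{2\nu t_n})=O(1/n^2)$.
3. The key renewal theorem, applied to the linear equation, produces both the constant $C$ and the function $h_\rho$.

Only two results are borrowed: the geometric distribution of a Yule process and the key renewal theorem. The original proof also depends on both, the second through Harris's theorem.

Section 2 contains the whole proof of Theorem 1.1. Section 3 justifies the two corrections and gives the limit in the lattice case.

## 2. Renewal equations

Distribution functions are identified with measures on $[0,\infty)$. We write $H*\varphi(t)=\int_{[0,t]}\varphi(t-s)\,dH(s)$, and $G^{*k}$ for the $k$-th convolution power of $G$. Set

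$$
D=\sum_{k\ge1}2^{k-1}G^{*k}.
$$

Thus $D(t)$ is the mean number of divisions up to time $t$ in a family without mutations. By (1.1), the number $\gamma=\int_0^\infty e^{-2\nu s}\,dG(s)$ is smaller than $1/2$. Hence

$$
L:=\int_0^\infty e^{-2\nu s}\,dD(s)=\sum_{k\ge1}2^{k-1}\gamma^k<\infty. \tag{2.1}
$$

In particular, $D(t)$ is finite for every $t$, and families do not explode.

Let $X(t)$ be the number of mutants at time $t$ when the culture starts from one normal cell, and $Y(t)$ the same number when it starts from one mutant. Fix $z\in[0,1]$, and define

$$
u_p(t)=1-\mathbb E\big[z^{X(t)}\big],\qquad f(t)=1-\mathbb E\big[z^{Y(t)}\big].
$$

Both functions are nondecreasing, with values in $[0,1]$, and $f$ does not depend on $p$. Three facts will be established.

**B1.** The function $f$ is continuous, and $\int_0^\infty f(s)\,\nu e^{-\nu s}\,ds=1-h_\rho(z)$.

**B2.** For every bounded continuous function $\varphi$,

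$$
\lim_{t\to\infty}e^{-\nu t}\,D*\varphi(t)=C\int_0^\infty\varphi(s)\,\nu e^{-\nu s}\,ds .
$$

**B3.** There is a constant $M$, depending only on $G$, such that for all $p\in[0,1]$ and $t\ge0$,

$$
0\le p\,D*f(t)-u_p(t)\le M\,(pe^{\nu t})^2 .
$$

**Proof of Theorem 1.1.** Since $p_ne^{\nu t_n}=O(1/n)$, applying B3, then B2 and B1, gives

$$
n\,u_{p_n}(t_n)=np_n\,D*f(t_n)+O(1/n)\longrightarrow\alpha\,(1-h_\rho(z)).
$$

The $n$ families are independent, so

$$
\mathbb E\big[z^{Z_n}\big]=\big(1-u_{p_n}(t_n)\big)^n\longrightarrow g_{\alpha,\rho}(z).
$$

This holds for every $z\in[0,1]$, which implies convergence in distribution. $\square$

The first two facts are classical.

**Proof of B1.** The Yule process $Y(s)$ is geometric with parameter $e^{-\mu s}$ (Yule, 1925; Athreya and Ney, 1972, p. 109). In other words,

$$
1-f(s)=\frac{ze^{-\mu s}}{1-z+ze^{-\mu s}} .
$$

Integrating against $\nu e^{-\nu s}\,ds$ and substituting $v=e^{-\mu s}$ gives $h_\rho(z)$. $\square$

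For B2 we use the key renewal theorem (Feller, 1971, section XI.1; Ross, 1996, section 3.4), after the usual exponential tilting (Harris, 1963, chapter VI).

**Theorem 2.1** (key renewal theorem). *Let $F$ be a non-lattice probability distribution on $[0,\infty)$ with mean $m\in(0,\infty)$, and let $U=\sum_{k\ge1}F^{*k}$. If $\psi$ is directly Riemann integrable, in particular if it is continuous and decays exponentially, then*

$$
\lim_{t\to\infty}U*\psi(t)=\frac1m\int_0^\infty\psi(s)\,ds .
$$

**Proof of B2.** By (1.1), $dF(s)=2e^{-\nu s}\,dG(s)$ is a probability distribution with mean $m=1/(2\nu C)$. It is non-lattice because $G$ is. Since $dF^{*k}(s)=2^ke^{-\nu s}\,dG^{*k}(s)$, we have $e^{-\nu s}\,dD(s)=\frac12\,dU(s)$. With $\psi(s)=e^{-\nu s}\varphi(s)$, it follows that

$$
e^{-\nu t}\,D*\varphi(t)=\tfrac12\,U*\psi(t)\longrightarrow\nu C\int_0^\infty e^{-\nu s}\varphi(s)\,ds .\qquad\square
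$$

The third fact replaces the law of large numbers, the coupling and the theorems on split times. Its ingredients go back to Bellman and Harris (1952), who conditioned on the first division and used the inequality $2\gamma<1$ to control second moments.

**Proof of B3.** Write $u=u_p$, and condition on the time $s$ at which the ancestor divides. If $s>t$, then $X(t)=0$. If $s\le t$, the two daughters contribute independent numbers of mutants. Their generating functions at $z$ are $1-u(t-s)$ and $1-w(t-s)$, where $w=(1-p)u+pf$. Therefore

$$
u=G*(u+w-uw)=G*(2u+pf-r),\qquad\text{where } r=u\,(p+w). \tag{2.2}
$$

Since $0\le w\le u+p$, the remainder satisfies

$$
0\le r\le(u+p)^2. \tag{2.3}
$$

Iterating (2.2) gives, for every $k\ge1$,

$$
u=\sum_{j=1}^{k}2^{j-1}G^{*j}*(pf-r)+2^kG^{*k}*u .
$$

At time $t$, the last term lies between $0$ and $2^kG^{*k}(t)$, which tends to $0$ because the series $D(t)$ converges. As $f$ and $r$ are bounded, we obtain

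$$
u=p\,D*f-D*r. \tag{2.4}
$$

This identity is now used twice. First, $r\ge0$ gives $u\le p\,D*f$, which is the left inequality of B3. In particular, $u\le pD$. By B2 with $\varphi=1$, the constant $K=\sup_{t\ge0}e^{-\nu t}(1+D(t))$ is finite, so (2.3) yields $r(t)\le K^2p^2e^{2\nu t}$. Second, inserting this bound into (2.4) and using (2.1),

$$
p\,D*f(t)-u(t)=D*r(t)\le K^2p^2\int_{[0,t]}e^{2\nu(t-s)}\,dD(s)\le K^2L\,(pe^{\nu t})^2 .
$$

This is the right inequality, with $M=K^2L$. $\square$

The proof of Theorem 1.1 is complete.

The probabilistic interpretation from which Hamon and Ycart start can be recovered as a consequence. Let $f$ now be any continuous function with values in $[0,1]$, and put

$$
u_p(t)=1-\mathbb E\prod_{\tau_i\le t}\big(1-f(t-\tau_i)\big),
$$

where the $\tau_i$ are the mutation times in one family. Equation (2.2) still holds, and hence so does B3. Under the hypotheses of Theorem 1.1, the expectation of the same product over the whole culture at time $t_n$ therefore tends to

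$$
\exp\left(-\alpha\int_0^\infty f(s)\,\nu e^{-\nu s}\,ds\right).
$$

This is the generating functional of the Poisson process with intensity $\alpha\nu e^{-\nu s}\,ds$. In the limit, the number of mutations is thus Poisson with mean $\alpha$, and the ages of the clones are independent and exponential with parameter $\nu$. These are assertions A1 and A2 of Hamon and Ycart (2012).

## 3. Exponential and lattice generation times

The exponential case gives an independent check of the constant $C$. Suppose that $G$ is exponential with parameter $\nu$. Without mutations, the size $N(t)$ of a family is geometric with parameter $e^{-\nu t}$, and $N(t)-1$ divisions have occurred by time $t$. Hence

$$
\mathbb P[X(t)=0]=\mathbb E\big[(1-p)^{N(t)-1}\big]=\frac1{1+p(e^{\nu t}-1)} .
$$

It follows that $\mathbb P[Z_n=0]\to e^{-\alpha/C}$. Agreement with $g_{\alpha,\rho}(0)=e^{-\alpha}$ forces $C=1$. This is the value given by (1.1), whereas the formula without the factor $\nu$ gives $C=\nu$. For any non-lattice $G$, normalizing by the printed constant leads to the limit $\mathrm{LD}(\alpha/\nu,\rho)$.

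When $G$ is lattice, normal cells divide only at multiples of the span. The limit then depends on where the observation time falls between two such multiples. The function $f$ below is that of B1, and the proof is given in the appendix.

**Proposition 3.1.** *Let $G$ be lattice with span $d$, and let $\theta\in[0,d)$. Suppose that $p_n$ and $t_n$ satisfy the three limit conditions of Theorem 1.1, and that every $t_n-\theta$ is a multiple of $d$. Then, for all $z\in[0,1]$,*

$$
\lim_{n\to\infty}\mathbb E\big[z^{Z_n}\big]=\exp\Big(-\alpha\nu d\sum_{j\ge0}f(\theta+jd)\,e^{-\nu(\theta+jd)}\Big).
$$

At $z=0$ we have $f=1$, so that

$$
\lim_{n\to\infty}\mathbb P[Z_n=0]=\exp\left(-\alpha\,\frac{\nu d\,e^{-\nu\theta}}{1-e^{-\nu d}}\right).
$$

This limit varies with $\theta$. Consequently the conclusion of Theorem 1.1 fails for every lattice $G$, whatever value is given to $C$.

## Appendix A. Proof of Proposition 3.1

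Keep the notation $F$, $U$, $m$, $\psi$ from the proof of B2. The distribution $F$ now has span $d$, and the lattice renewal theorem (Feller, 1971, section XI.1) states that $U(\{kd\})\to d/m=2\nu Cd$ as $k\to\infty$. For bounded $\varphi$ and $t=\theta+kd$, dominated convergence gives

$$
e^{-\nu t}\,D*\varphi(t)=\frac12\sum_{j=0}^{k}U(\{(k-j)d\})\,\psi(\theta+jd)
\;\longrightarrow\;\nu Cd\sum_{j\ge0}\varphi(\theta+jd)\,e^{-\nu(\theta+jd)}. \tag{A.1}
$$

The case $\varphi=1$, $\theta=0$ shows that $K$ is finite, since $D$ is constant on each interval $[kd,(k+1)d)$. This was the only use of B2 in the proof of B3, so B3 remains valid. The proof of Theorem 1.1 now applies, with (A.1) in place of B2. $\square$

## References

Angerer, W. P. (2006). Proliferation model dependence in fluctuation analysis: the neutral case. arXiv:math/0604555.

Armitage, P. (1952). The statistical theory of bacterial populations subject to mutation (with discussion). *J. R. Statist. Soc. B* **14**, 1–40.

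Athreya, K. B. and Ney, P. E. (1972). *Branching Processes*. Springer, Berlin.

Bellman, R. and Harris, T. E. (1952). On age-dependent binary branching processes. *Ann. of Math.* **55**, 280–295.

Cheek, D. and Antal, T. (2018). Mutation frequencies in a birth-death branching process. *Ann. Appl. Probab.* **28**. arXiv:1710.09783.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, New York.

Hamon, A. and Ycart, B. (2012). Statistics for the Luria-Delbrück distribution. *Electron. J. Statist.* **6**. arXiv:1203.3422.

Harris, T. E. (1963). *The Theory of Branching Processes*. Springer, Berlin.

Kendall, D. G. (1952). Les processus stochastiques de croissance en biologie. *Ann. Inst. H. Poincaré* **13**, 43–108.

Kuczek, T. (1982). Almost sure limit results for the supercritical Bellman-Harris process. *J. Appl. Probab.* **19**, 668–674.

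Lea, D. E. and Coulson, C. A. (1949). The distribution of the numbers of mutants in bacterial populations. *J. Genetics* **49**, 264–285.

Luria, S. E. and Delbrück, M. (1943). Mutations of bacteria from virus sensitivity to virus resistance. *Genetics* **28**, 491–511.

Mazoyer, A. (2017). Time inhomogeneous mutation models with birth date dependence. *Bull. Math. Biol.* **79**. hal-01415995.

Montgomery-Smith, S. J. and Oveys, H. (2021). Age-dependent branching processes and applications to the Luria-Delbrück experiment. *Electron. J. Differential Equations* **2021**, no. 56, 1–22.

Ross, S. M. (1996). *Stochastic Processes*, 2nd ed. Wiley, New York.

Ycart, B. (2013). Fluctuation analysis: can estimates be trusted? *PLoS ONE* **8**, e80958. arXiv:1305.3075.

Ycart, B. (2014). Fluctuation analysis with cell deaths. *J. Appl. Probab. Statist.* **9**. arXiv:1207.4375.

Yule, G. U. (1925). A mathematical theory of evolution, based on the conclusions of Dr. J. C. Willis, F.R.S. *Phil. Trans. R. Soc. London B* **213**, 21–87.
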